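\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\Robl}{\mathcal{R}_{\mathrm{obl}}}
\newcommand{\Romn}{\mathcal{R}_{\mathrm{omn}}}
\newcommand{\nm}[1]{\|#1\|}
\DeclareMathOperator{\mmse}{mmse}

\title{The Price of Eavesdropping in Byzantine-Robust\\ Clustered Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Federated Learning with $m$ machines, of which a fraction $\alpha<1$ is Byzantine and the other $h=(1-\alpha)m$ fall into $K$ hidden clusters. Each honest machine holds a Gaussian estimate of its cluster's $d$-dimensional parameter and wants a better one. We determine, up to logarithmic factors, the minimax regret against an oracle that knows all cluster centers and sizes. We assume no separation, balance, initialization or honest majority. If the Byzantine machines cannot read the honest messages, the regret is $\alpha+Kd/h$. If they can, it is
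\[
\alpha+\frac{Kd}{h}+d\min\Big\{1,\frac{\sqrt{\alpha Km}}{h}\Big\}.
\]
At a constant corruption level, eavesdropping therefore raises the number of machines needed to approach the oracle from $Kd$ to $Kd^2$. As a by-product, we prove a dimension-free stability inequality for posterior means in Gaussian mixtures. Our protocols use one round of communication, but they are not computationally efficient.
\end{abstract}

\section{Introduction}

In Federated Learning, many devices with little data each cooperate through a center machine. Two obstacles stand in the way. The devices are heterogeneous, so only some of the others have data that is useful to a given device. Some devices are also Byzantine, and may pretend to be exactly these useful partners.

Ghosh, Hong, Yin and Ramchandran \cite{ghyr} introduced a model with both features. The honest machines form $K$ clusters. The center clusters their local empirical risk minimizers (ERMs), and then learns one model per cluster. Their guiding question is how much is lost in comparison with an oracle that knows the cluster structure. Their answers require separated clusters and an honest majority in every cluster. For small local samples they also require a warm start, and their Lloyd-type algorithm tolerates a Byzantine fraction of order $1/d$ or $1/\sqrt d$. Their dimension-free result concerns two symmetric clusters and the label of a fresh point.

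We answer the oracle question for Gaussian local ERMs without these conditions, measuring the error of the machines that actually take part. The answer depends polynomially on whether the Byzantine machines can read the honest messages.

\subsection{Our contributions}

We first show that eavesdropping forces a slow rate. Suppose that a cluster with center $v_0$ sends the messages $v_0+v_1,\dots,v_0+v_M$. The adversary adds all the other sums $v_u+v_{u'}$. Every $v_u$ is now the center of an equally convincing cluster, and each honest machine lies in two clusters whose centers are about $\sqrt{2d}$ apart. So $M^2/2$ Byzantine machines take almost all the benefit of cooperation away from $M$ honest ones.

We then prove that no attack does better, up to logarithmic factors. The center elects a committee of candidate parameters by a stability rule from voting theory, and fits a mixture by a capped likelihood. Each machine applies Bayes' rule to its own ERM. A second, sequential algorithm removes the slow term when the honest messages are confidential.

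Both analyses use a new inequality: the squared distance between the posterior means of two $S$-component Gaussian mixtures is at most about $\sqrt{\log S}$ times their R\'enyi divergence, in any dimension.

\subsection{Related work}

\paragraph{Heterogeneity and Byzantine-robustness:}
A single shared model suffers an error floor that grows with heterogeneity \cite{khj}. Clustered methods avoid it under separation assumptions \cite{ghyr,werner}. Allouah et al.\ \cite{allouah} analyze interpolation between a local and a robust global model, with an honest majority and bounds that depend on heterogeneity. Our bounds depend on the spread of the parameters only through a logarithm.

\paragraph{Robust clustering:}
Jana, Yang and Kulkarni \cite{jyk} study mislabeling rates under outliers. Charikar, Steinhardt and Valiant \cite{csv} handle a dishonest majority by producing a list and choosing from it with trusted data, as our machines do. Dmitriev et al.\ \cite{dmitriev} give list guarantees when outliers outnumber small clusters. A list guarantee does not tell a participant which entry is its own, and our attack exploits this gap.

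\paragraph{Empirical Bayes:}
Our benchmark is Robbins' compound decision oracle \cite{robbins}. Without corruption, Jiang and Zhang \cite{jz} and Saha and Guntuboyina \cite{sg} bound the regret through the Hellinger distance. The multivariate rates contain factors like $(\log m)^d$. The closest robust result that we know is due to Jung and Gao \cite{jg}. They obtain regret $\alpha^{2-o(1)}+m^{-1+o(1)}$ on a fresh point under i.i.d.\ contamination, with the dimension and the support radius held fixed. We let both grow, and the dependence on $\alpha$ then becomes linear.

\paragraph{Oblivious and adaptive adversaries:}
Canonne et al.\ \cite{canonne} separate the two models for Gaussian mean testing, and Deng et al.\ \cite{deng} do so for feature selection. We are not aware of an earlier minimax characterization of our problem in either model.

\section{Problem setup}

There are $m\ge2$ machines. A set $H\subseteq[m]$, fixed before the data are drawn, is honest. The others, at most $\alpha m$ in number, are Byzantine. Here $0\le\alpha<1$ and $\alpha m$ is an integer. Put $h=(1-\alpha)m$ and $\beta=\log\frac1{1-\alpha}$.

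\begin{assumption}\label{asm}
Machine $i\in H$ holds $y_i=\theta_i+\xi_i$, where the $\xi_i\sim N(0,I_d)$ are independent. The $\theta_i$ are deterministic, have norm at most $R$, where $R\ge3$, and take at most $K\le h$ distinct values.
\end{assumption}

After a linear change of coordinates, this is the law of the local ERM in Gaussian mean estimation. It is also its law in Gaussian linear regression with a common full-rank design \cite[Proposition 1]{ghyr}. With $n$ samples per machine and known noise variance $\sigma^2$, squared errors below are in units of $\sigma^2/n$. The local ERM has error $d$. A \emph{cluster} is the set of all honest machines with a given parameter.

Let $\varphi$ be the standard normal density on $\R^d$. For a probability measure $Q$ with finitely many atoms, $|Q|$ in number, define
\[
f_Q(y)=\sum_aQ(a)\varphi(y-a),\qquad \mu_Q(y)=\frac{\sum_a a\,Q(a)\varphi(y-a)}{f_Q(y)},
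\]
and $\mmse(Q)=\E_{\theta\sim Q}\nm{\mu_Q(\theta+\xi)-\theta}^2$. Let $G$ be the empirical measure of $(\theta_i)_{i\in H}$. An oracle that knows the centers and the cluster sizes gives machine $i$ the estimate $\mu_G(y_i)$. A protocol maps the $m$ messages, possibly at random, to estimates $\hat\theta_i$. Its \emph{regret} is
\[
\frac1{|H|}\sum_{i\in H}\E\nm{\hat\theta_i-\theta_i}^2-\mmse(G).
\]

The Byzantine machines collude, and know $H$, the parameters and the protocol. They are \emph{oblivious} if their messages are independent of the honest noise and the center's coins. They are \emph{omniscient} if their messages may also depend on the honest messages. We write $\Robl\le\Romn$ for the minimax regrets when $m,d,K,\alpha,R$ are known.

Throughout, $\Gamma=\log(mdR)$, the letters $c,C$ denote absolute constants, and
\[
\psi(b)=\min\big\{\Gamma+b,\ \sqrt\Gamma\,b\log^3(e^3+1/b)\big\},\qquad\psi(0)=0.
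\]
The function $\psi$ increases and $\psi(b)/b$ decreases, so $\psi$ is subadditive. Also $\alpha\le\psi(\beta)\le C\Gamma^{7/2}\alpha$.

\section{A modular algorithm for robust personalization}

Both protocols have three stages. They use absolute constants $C_1,\dots,C_4$, each sufficiently large given the previous ones, and
\[
B=C_2\Gamma,\qquad \rho^2=C_3\Gamma,\qquad \tau=\frac{1-\alpha}{4\Gamma}.
\]

\subsection{Stage I: send the ERMs}

Choose $R_0^2=C(d+\Gamma)$ so that $\PP(\nm\xi>R_0)\le e^{-20\Gamma}$. The center projects all messages onto the ball of radius $R+R_0$. It fixes a net $\N$ of the ball of radius $R$, with mesh $1/(8m(R+R_0))$ and $\log|\N|\le Cd\Gamma$. If $\theta^\circ$ is the net point nearest to $\theta$, then
\begin{equation}\label{eq:round}
\big|\nm{y-\theta}^2-\nm{y-\theta^\circ}^2\big|\le\frac1{2m}\qquad\text{for }\nm y\le R+R_0,\ \nm\theta\le R.
\end{equation}

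\subsection{Stage II: find candidates and a prior}

This stage gives each machine two probability measures on $\N$: a weighted list $w$ of candidates, and a prior $Q$. We measure how well a list covers a point by
\[
r(w,\theta)=-\log\sum_aw(a)e^{-\nm{a-\theta}^2/16}.
\]

\paragraph{Algorithm 1 (omniscient adversary, parameter $M\ge1$).}
For $A\subseteq\N$ let $c_A(y)=\min_{a\in A}\nm{y-a}^2$. An \emph{objection} to $A$ consists of $a\in\N$ and $S\subseteq[m]$ with $|S|\ge M/2$ such that
\[
\nm{y_i-a}^2\le c_A(y_i)-C_1\Gamma(1+d/|S|)\qquad\text{for all }i\in S.
\]
\begin{enumerate}
\item Let $A$ be a smallest nonempty set with no objection. The net points nearest to the messages admit no objection, so $|A|\le m$.
\item Put $u(y)=m^2e^B\max_{a\in A}\varphi(y-a)$ and $\lambda=C_4\Gamma\big(d+\sqrt{\alpha md/K}\big)$. Let $\mathcal Q(A)$ be the set of empirical measures of at most $6m^2$ net points whose support contains $A$. Choose $Q\in\mathcal Q(A)$ to maximize
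\[
\mathrm{Obj}(Q)=\sum_{i=1}^m\log(f_Q\wedge u)(y_i)-\lambda|Q|.
\]
\item Give every machine $Q$ and the uniform measure $w$ on its support.
\end{enumerate}

\paragraph{Algorithm 2 (oblivious adversary).}
Relabel the machines in uniformly random order. Let $\mathcal G$ be the set of empirical measures of at most $m$ net points with at most $K$ atoms. Let $w_1$ and $v_1$ be uniform on $\N$ and $\mathcal G$. For $t=1,\dots,m$:
\begin{enumerate}
\item Put $\bar w_t=\frac1t\sum_{s\le t}w_s$ and $\N_t=\{a\in\N:r(\bar w_t,a)\le B\}$.
\item For $Q\in\mathcal G$, let $Q^t$ be $Q$ conditioned on $\N_t$, or a fixed point mass in $\N_t$ if $Q(\N_t)=0$. Give machine $t$ the list $\bar w_t$ and the prior $Q_t=\sum_Qv_t(Q)Q^t$.
\item Update
\begin{align*}
w_{t+1}(a)&=w_t(a)\Big(1-\frac1m+\frac1m\,\frac{e^{-\nm{y_t-a}^2/8}}{\sum_{a'}w_t(a')e^{-\nm{y_t-a'}^2/8}}\Big),\\
v_{t+1}(Q)&=v_t(Q)\Big(1-\tau+\tau\,\frac{f_{Q^t}(y_t)}{f_{Q_t}(y_t)}\Big).
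\end{align*}
\end{enumerate}
If $\N_t$ is empty, take $Q_t=\bar w_t$ and $v_{t+1}=v_t$. Both updates preserve total mass. They are instances of the Soft-Bayes rule \cite{softbayes}.

\subsection{Stage III: personalize}

Given $(w,Q)$, a machine forms the exponentially weighted pilot estimate (cf.\ \cite{lb})
\[
T_w(y)=\frac{\sum_a a\,w(a)e^{-\nm{y-a}^2/8}}{\sum_aw(a)e^{-\nm{y-a}^2/8}}.
\]
Let $\delta_{w,Q}(y)$ be the projection of $\mu_Q(y)$ onto the ball of radius $\rho$ around $T_w(y)$. Machine $i$ outputs the projection of $\delta_{w,Q}(y_i)$ onto the ball of radius $R_0$ around its own $y_i$.

\section{Main results}

Assumption~\ref{asm} is in force throughout, and the proofs are in the Appendix. Let $h_M$ be the number of honest machines in clusters of size less than $M$.

\begin{theorem}\label{thm:omn}
For $1\le M\le h/K$, the regret of Algorithm 1 against any omniscient adversary is at most
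\[
C\psi(\beta)+C\Gamma^{11}\,\frac dh\Big(K+\frac{\alpha m}M+h_M\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:obl}
The regret of Algorithm 2 against any oblivious adversary is at most
\[
C\psi(\beta)+C\Gamma^{6}\,\frac{Kd}h .
\]
\end{theorem}

\emph{Comparison with the label oracle:} The oracle of \cite{ghyr} knows the labels of the honest machines. Even without an attack, averaging $h$ honest messages within $K$ known clusters has error $Kd/h$. If the centers are $C\sqrt\Gamma$ apart, the nearest-center rule shows that $\mmse(G)\le1/m$, so our theorems bound the total error. Theorem~\ref{thm:obl} then matches the label oracle up to logarithms and an additive $\alpha$.

\subsection{Minimax optimality}

\begin{theorem}\label{thm:lower}
Let $K\ge2$, $R\ge Cm^2d$ and $p_*=\min\{d,\log K\}$. Then
\[
\Robl\ge c\min\{p_*,\beta\sqrt{p_*}\}+c\,\frac{Kd}h,\qquad
\Romn\ge c\,d\min\Big\{1,\frac{\sqrt{\alpha Km}}h\Big\}.
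\]
\end{theorem}

\begin{cor}\label{cor}
For $2\le K\le h$ and $R\ge Cm^2d$, up to factors between $c$ and $C\Gamma^{11}$,
\[
\Robl\approx\alpha+\frac{Kd}h,\qquad
\Romn\approx\alpha+\frac{Kd}h+d\min\Big\{1,\frac{\sqrt{\alpha Km}}h\Big\}.
\]
\end{cor}

\begin{proof}
Combine the three theorems, with $M=\max\{1,\sqrt{\alpha m/K}\}$ and $h_M\le KM$. If $M>h/K$, then $\sqrt{\alpha Km}>h$ and the choice $\hat\theta_i=y_i$ suffices.
\end{proof}

\begin{remark}
For $K$ equal clusters, take $M=h/K$. The second term of Theorem~\ref{thm:omn} becomes $Kd/((1-\alpha)^2m)$, up to logarithms. Proposition~\ref{prop:attack} shows that the additional factor $1/(1-\alpha)$ over Theorem~\ref{thm:obl} is necessary, until the bound reaches $d$.
\end{remark}

\begin{remark}
The lower bounds apply to protocols with any number of rounds. In the examples following Assumption~\ref{asm}, $y_i$ is a sufficient statistic. A Byzantine machine can therefore expand its false $y_i$ into a false data set and then obey the protocol. The output is then a randomized function of $y_1,\dots,y_m$.
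\end{remark}

\section{Stability of posterior means}

Stage II only guarantees that the honest mixture is close in divergence to a small perturbation of the fitted one. The following theorem converts this into a regret bound.

\begin{theorem}\label{thm:score}
Let $F,Q$ be finitely supported, and let $D\ge1$. Suppose that a bounded measurable map $T$ satisfies
\[
\E\exp\big(\nm{T(\theta+\eta)-\theta}^2/32\big)\le e^D,\qquad\eta\sim N(0,2I_d),
\]
for every atom $\theta$ of $F$ or $Q$. If $b>0$ and $\int f_F^2/f_Q\le e^b$, then
\[
\int\nm{\mu_F-\mu_Q}^2f_F\le C\min\big\{D+b,\ \sqrt D\,b\log^3(e^3+1/b)\big\}.
\]
One can always take $D=2\log(|F|+|Q|)$.
\end{theorem}

The square root makes the first term of Theorems~\ref{thm:omn} and~\ref{thm:obl} sharp. For $\alpha\ge1/2$ and $p_*\asymp\Gamma$, it matches Theorem~\ref{thm:lower} up to a constant factor.

\section{Conclusion and future work}

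We have determined the minimax regret of Byzantine-robust clustered learning with Gaussian local estimates, for both adversaries and up to logarithmic factors. Confidential uplinks improve the rate polynomially. Our algorithms search over exponentially large sets, and we do not know which parts of Corollary~\ref{cor} can be attained in polynomial time. Non-Gaussian noise and the exact logarithmic factors also remain open.

\appendix
\section*{Appendix}

The published results that we use are stated in Section~\ref{sec:tech}.

\section{Proof of Theorem~\ref{thm:score}}

\subsection{The pilot estimate}

\begin{lemma}\label{lem:pilot}
Let $w$ be a finitely supported probability measure and $r=r(w,\theta)$. Let $Y=\theta+\eta$, with $\eta\sim N(0,s^2I_d)$ and $s^2\le2$. Put $Z=\sum_aw(a)e^{(\nm\eta^2-\nm{Y-a}^2)/8}$. Then
\[
\E Z\le e^{-r},\qquad \E\exp\big(\nm{T_w(Y)-\theta}^2/32\big)\le e^{2r}.
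\]
\end{lemma}

\begin{proof}
Put $x_a=\nm{a-\theta}^2$. The exponent in $Z$ is $E_a=\langle\eta,a-\theta\rangle/4-x_a/8$, and $\E e^{E_a}\le e^{-x_a/16}$. This gives the first claim. By Jensen's inequality,
\[
\exp\big(\nm{T_w(Y)-\theta}^2/16\big)\le Z^{-1}\sum_aw(a)e^{E_a+x_a/16},
\]
and the last sum has mean at most $1$.

Let $\pi(a)=w(a)e^{r-x_a/16}$, and let $\bar a$ be its mean. Since $\mathrm{KL}(\pi\|w)\ge0$, we have $\nm{\bar a-\theta}^2\le\sum_a\pi(a)x_a\le16r$. Jensen's inequality under $\pi$ gives $Z\ge\exp(-2r+\langle\eta,\bar a-\theta\rangle/4)$. Hence $\E Z^{-1}\le e^{3r}$, and Cauchy--Schwarz gives the second claim.
\end{proof}

Taking $w$ uniform on the atoms of $F$ and $Q$ proves the last sentence of Theorem~\ref{thm:score}.

\subsection{An identity, and the case $b\ge1$}

We split the observation in two and compute the pilot from one half. This device is inspired by sample amplification \cite{amp}.

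Let $\ell=\log(f_F/f_Q)$, so that $\nabla\ell=\mu_F-\mu_Q$, and let $\J=\int\nm{\nabla\ell}^2f_F$. Take independent standard normal vectors $\xi,\zeta$, and put $Y=\theta+\xi$ and $Y^\pm=Y\pm\zeta$. Given $\theta$, the vectors $Y^\pm$ are independent $N(\theta,2I_d)$, and $Y$ is their average. Write $\E_F$ or $\E_Q$ according to the law of $\theta$. Abbreviate $\ell(Y)$ to $\ell$, and define the tilted expectation $\tilde\E[\,\cdot\,]=\E_Q[e^\ell\,\cdot\,]$. Let
\[
V=\nm{\theta-T(Y^+)}^2,\qquad W=\langle\theta-T(Y^+),Y^--\theta\rangle.
\]
Under $\E_F$ and $\E_Q$ we have $W=\sqrt{2V}\,g$, with $g$ standard normal and independent of $(\theta,Y^+)$. All integrals below converge, because $\ell$ is Lipschitz and $V$ is bounded.

Gaussian integration by parts in $Y^-$ gives
\[
\E_F[\ell W]=\E_F\langle\theta-T(Y^+),\nabla\ell\rangle,\qquad
\tilde\E W=\tilde\E\langle\theta-T(Y^+),\nabla\ell\rangle.
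\]
The pair $(Y,\zeta)$ has the same law under $\E_F$ and $\tilde\E$. The conditional means of $\theta$ given this pair are $\mu_F(Y)$ and $\mu_Q(Y)$, respectively. Therefore
\begin{equation}\label{eq:id}
\J=\E_F[\ell W]-\tilde\E W,\qquad\text{and also}\qquad \J\le2\E_FV+2\tilde\E V.
\end{equation}

We have $\E_FV\le32D$ and $\E_Qe^{2\ell}\le e^b$. Cauchy--Schwarz gives $\tilde\E e^{V/64}\le e^{(b+D)/2}$ and $\tilde\E e^{g^2/8}\le2e^{b/2}$. By Jensen's inequality, $\tilde\E V\le32(b+D)$ and $\tilde\E g^2\le C(b+1)$. In particular $\J\le C(D+b)$.

Next, $\E_Fe^{|\ell|}\le e^b+1$ implies $\E_F\ell^2\le C(b+1)^2$. For $b\ge1$, the identity in \eqref{eq:id} now yields
\[
\J\le Cb\sqrt D+C\sqrt{b(b+D)}\le Cb\sqrt D.
\]

\subsection{The case $b<1$}

For $z\in\mathbb C$ define
\[
\LL_z=e^{-zW/2-z^2V/4},\qquad \Phi(z)=\E_Q[e^\ell(\LL_z-1)]-\E_F[\ell(\LL_z-1)].
\]
The function $\Phi$ is entire, and $\Phi'(0)=\J/2$ by \eqref{eq:id}. If $k\ge1$ and $k|z|\le1/(4\sqrt D)$, then under either prior
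\begin{equation}\label{eq:mom}
\E|\LL_z|^k\le\E e^{k^2|z|^2V/2}\le\E e^{V/(32D)}\le e.
\end{equation}
Taking $k=2$ shows that $|\Phi|\le C$ on the disc $|z|\le t_1:=1/(8\sqrt D)$.

Let $L=\lceil\log(e^3+1/b)\rceil$ and $t_0=t_1/(L+1)$. We claim that $0\le\Phi\le Cb$ on $[0,t_0]$. With a fresh standard normal vector $\zeta'$, put
\[
Y_t=\tfrac12\Big(Y^++(1-t)Y^-+tT(Y^+)+\sqrt{2t(2-t)}\,\zeta'\Big).
\]
Given $(\theta,Y^+)$, the last three terms sum to a normal vector with mean $\theta-t(\theta-T(Y^+))$ and covariance $2I_d$. Hence $\E\,\omega(Y_t)=\E[\omega(Y)\LL_t]$ for any function $\omega$, under either prior. Moreover, the conditional law of $Y_t$ given $Y$ does not depend on the prior. With $X=\ell(Y_t)-\ell(Y)$, these two facts give
\[
\Phi(t)=\E_F[e^X-1-X]\ge0.
\]
Since $e^x-1-x\le2(e^{x/2}-1)^2+x^2$, they also give
\[
\Phi(t)\le4\E_Q\big[(e^{\ell/2}-1)^2(1+\LL_t)\big]+2\E_F\big[\ell^2(1+\LL_t)\big].
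\]
Both $\E_Q(e^{\ell/2}-1)^2$ and $\E_F\ell^2=\E_Q[e^\ell\ell^2]$ are at most $\E_Q(e^\ell-1)^2\le2b$. The corresponding fourth moments are at most $C$. For $\omega\ge0$ and $t\le t_0$, split according to whether $\LL_t\le e$, and use \eqref{eq:mom} with $k=2L+2$:
\[
\E[\omega\LL_t]\le e\,\E\omega+e^{-L}\E[\omega\LL_t^{L+1}]\le e\,\E\omega+2b\,(\E\omega^2)^{1/2}.
\]
The claim follows.

By Cauchy's estimates and $t_0/t_1\le1/4$, the Taylor polynomial of $\Phi$ of degree $L$ is within $C4^{-L}\le Cb$ of $\Phi$ on $[0,t_0]$. It is therefore bounded by $Cb$ there. Lemma~\ref{lem:markov} gives $\Phi'(0)\le CbL^2/t_0\le C\sqrt D\,bL^3$. \qed

\section{Guarantees for Stage III}

Define $\EE(\chi)=C\big[\psi(\log(1+\chi))+\Gamma\tau\chi+\Gamma/m\big]$, with $C$ large enough, and $\gamma=1/(14\rho^2)$.

\begin{lemma}\label{lem:one}
Let $F$ be $G$ conditioned on a nonempty set of its atoms. Fix $w,Q$ such that $r(w,\cdot)\le2B$ on all atoms of $F$ and $Q$. Put
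\[
f=f_F,\qquad g=f_Q,\qquad g'=(1-\tau)g+\tau f,\qquad\chi=\int f^2/g'-1.
\]
Let $\theta\sim F$, $Y=\theta+\xi$ and $\Xi=\nm{\delta_{w,Q}(Y)-\theta}^2-\nm{\mu_G(Y)-\theta}^2$. Then
\[
\text{(a)}\quad\E\frac{g(Y)}{g'(Y)}\le1-\tau\chi,\qquad\qquad
\text{(b)}\quad\E e^{\gamma\Xi}\le e^{\gamma\EE(\chi)}.
\]
\end{lemma}

\begin{proof}
Substituting $g=(g'-\tau f)/(1-\tau)$ shows that the left side of (a) equals $1-\tau\chi/(1-\tau)$. We prove (b) in three steps, writing $\delta=\delta_{w,Q}$.

\emph{Tails.} Every atom of $G$ has $r(G,\theta)\le\log m$. For $\theta\sim G$, Lemma~\ref{lem:pilot} gives $\E e^{\nm{T_G-\theta}^2/32}\le m^2$. By Jensen's inequality the same bound holds for $\mu_G-T_G=\E[\theta-T_G\mid Y]$. Hence $\E e^{\nm{\mu_G-\theta}^2/128}\le m^2$. This argument also applies to $F$, and $F\le mG$. So for $\theta\sim F$ the variable
\[
X=\nm{T_w-\theta}^2+\nm{\mu_F-\theta}^2+\nm{\mu_G-\theta}^2
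\]
satisfies $\E e^{X/384}\le e^{4B}$. For large $C_3$ it follows that $\E[e^{X/768};X>\rho^2/2]\le e^{-10\Gamma}$. We always have $\nm{\delta-\theta}^2\le2\rho^2+2X$. Thus the event $X>\rho^2/2$ contributes at most $C/m$ to each expectation below.

\emph{Mean.} If $X\le\rho^2/2$, then $\mu_F$ lies in the ball that defines $\delta$. In that case $\nm{\delta-\mu_F}\le\min\{\nm{\mu_Q-\mu_F},2\rho\}$. Put $Q'=(1-\tau)Q+\tau F$ and $q=f/g'$. Then
\[
\mu_F-\mu_{Q'}=(1-\tau q)(\mu_F-\mu_Q),\qquad
\PP(\tau q>\tfrac12)\le2\tau\int_{q>2}q^2g'\le8\tau\chi.
\]
Apply Theorem~\ref{thm:score} to $F$ and $Q'$, with $T=T_w$ and $D=4B$. We obtain
\[
\J_1:=\E\nm{\delta-\mu_F}^2\le C\psi(\log(1+\chi))+32\rho^2\tau\chi+C/m.
\]

\emph{Exponential moment.} Let $\J_2=\E\nm{\mu_G-\mu_F}^2$. Since $\mu_F$ is the posterior mean, $\E\Xi=\J_1-\J_2$. On $X\le\rho^2/2$ we have $|\Xi|\le3\rho^2$ and $\Xi^2\le7\rho^2\nm{\delta-\mu_G}^2$. Using $e^x\le1+x+x^2$ for $|x|\le1$,
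\[
\E e^{\gamma\Xi}\le1+\gamma(\J_1-\J_2)+\gamma(\J_1+\J_2)+C/m\le e^{2\gamma\J_1+C/m}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sum}
Let $I\subseteq H$ and $\Lambda\ge1$. If $\chi_i\ge0$ and $\sum_{i\in I}\chi_i\le2\alpha m+\Lambda/\tau$, then
\[
\frac1{|H|}\sum_{i\in I}\EE(\chi_i)\le C\psi(\beta)+C\Gamma^{9/2}\Lambda/h.
\]
\end{lemma}

\begin{proof}
Set $\chi_i=0$ on $H\setminus I$, and let $z=4\Gamma\Lambda/h$. The average $\bar\chi$ over $H$ is at most $e^\beta(2\alpha+z)$, so $\Gamma\tau\bar\chi\le\alpha+z$. By concavity, the average of $\log(1+\chi_i)$ is at most $\bar b:=3\beta+z$. Since $\psi(b)\le\psi(\bar b)(1+b/\bar b)$, the average of $\psi(\log(1+\chi_i))$ is at most $2\psi(\bar b)\le6\psi(\beta)+2\psi(z)$. Finally, $\psi(z)\le C\Gamma^{7/2}z$ because $z\ge1/m$.
\end{proof}

In the next two sections, \emph{with high probability} means with probability at least $1-Ce^{-10\Gamma}$. The loss of machine $i$ never exceeds $(R_0+\nm{\xi_i})^2$, so failure events add at most $C/m$ to the regret. We compute probabilities with the honest messages unprojected, and intersect with the event $\max_{i\in H}\nm{\xi_i}\le R_0$. On that event Stage I leaves the honest messages unchanged, the last projection of Stage III cannot increase a loss, and every loss is at most $4R_0^2$.

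\section{Proof of Theorem~\ref{thm:omn}}

Put $U=d(K+\alpha m/M+h_M)$. For a set $A$, let $I=\{i\in H:c_A(\theta_i)\le B\}$. Let $I'$ consist of the machines of $H\setminus I$ in clusters of size at least $M$. Both sets depend on the data only through $A$. The constant $C_0$ below is chosen before $C_1$.

\subsection{The committee}

\begin{lemma}\label{lem:comm}
With high probability, the set $A$ of Algorithm 1 satisfies
\[
|A|\le C(K+\alpha m/M),\qquad\sum_{i\in I'}c_A(\theta_i)\le C\Gamma U,\qquad|I'|\le CU.
\]
\end{lemma}

\begin{proof}
For fixed $A$ and honest $i$, we have $\E e^{(\nm{\xi_i}^2-c_A(y_i))/4}\le|A|e^{-c_A(\theta_i)/8}$. Apply Markov's inequality to products of these variables, and take a union bound. With high probability, for all $A\subseteq\N$ with $1\le|A|\le m$ and all $S\subseteq H$,
\begin{equation}\label{eq:unif}
\sum_{i\in S}\Big(\nm{\xi_i}^2-c_A(y_i)+\tfrac12c_A(\theta_i)\Big)\le C_0\Gamma(d|A|+|S|).
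\end{equation}

\emph{Size.} Let each Byzantine machine rank the net points by distance from its message, breaking ties arbitrarily. By Lemma~\ref{lem:vote}, there is a set of at most $\lceil40\alpha m/M\rceil$ points such that, for every $a$, fewer than $M/4$ Byzantine machines prefer $a$ to all of them. Add the rounded honest centers, and call the result $A^*$.

In an objection $(a,S)$ to $A^*$, at least half of $S$ must be honest. By \eqref{eq:round}, each honest member satisfies
\[
\nm{\xi_i}^2-\nm{y_i-a}^2\ge C_1\Gamma(1+d/|S|)-1.
\]
For $C_1>2C_0+1$, this contradicts \eqref{eq:unif} for the set $\{a\}$. So $A^*$ has no objection, and $|A|\le|A^*|$.

\emph{Accuracy.} Consider a cluster in $I'$, of size $M_k\ge M$. Its rounded center gives no objection to $A$. Hence at least half of its machines satisfy
\[
\nm{\xi_i}^2-c_A(y_i)\ge-C_1\Gamma(1+2d/M_k)-1.
\]
Apply \eqref{eq:unif} to the union of these halves. This gives
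\[
\tfrac14\sum_{i\in I'}c_A(\theta_i)\le(C_0+C_1+1)\Gamma|I'|+C_0\Gamma d|A|+2C_1\Gamma dK.
\]
Each summand on the left exceeds $B=C_2\Gamma$. For large $C_2$ the first term on the right is absorbed, and both remaining claims follow.
\end{proof}

\subsection{Uniform bounds}

Fix $A$ and $Q\in\mathcal Q(A)$ with $|Q|\le2m$, and let $w$ be uniform on the support of $Q$. Let $F$ be the empirical measure of $(\theta_i)_{i\in I}$. The hypotheses of Lemma~\ref{lem:one} hold, and we use its notation. (If $I$ is empty, let $F$ be a point mass in $A$; all sums over $I$ then vanish.)

Let $i\in I$, let $a\in A$ be nearest to $\theta_i$, and let $q$ be any density. Then $\E[q(y_i)/\varphi(\xi_i)]=1$ and $\E[\varphi(\xi_i)/\varphi(y_i-a)]\le e^B$. Hence $\PP(q(y_i)>u(y_i))\le2/m$. For $Y\sim f$, it follows that
\[
\E\frac{g\wedge u}{f\wedge u}(Y)\le1+\frac2m,\qquad
\E\frac{g\wedge u}{g'\wedge u}(Y)\le1-\tau\chi+\frac2m.
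\]

By independence and the AM--GM inequality, any $\omega\ge0$ satisfies
\[
\E\prod_{i\in I}\omega(\theta_i,y_i)\le\big(\E_{\theta\sim F}\,\omega(\theta,Y)\big)^{|I|}.
\]
Put $x=C_0d\Gamma|Q|$. By Markov's inequality and Lemmas~\ref{lem:pilot} and~\ref{lem:one}, each of the following fails with probability at most $e^{-x}$:
\begin{align}
\sum_{i\in I}\log\frac{g\wedge u}{f\wedge u}(y_i)&\le2x,\label{eq:e1}\\
\sum_{i\in I}\log\frac{g'\wedge u}{g\wedge u}(y_i)&\ge|I|\tau\chi-2x,\label{eq:e2}\\
\sum_{i\in I}\Xi_i&\le|I|\,\EE(\chi)+x/\gamma,\label{eq:e3}\\
\sum_{i\in I'}\nm{T_w(y_i)-\theta_i}^2&\le64\sum_{i\in I'}r(w,\theta_i)+32x.\label{eq:e4}
\end{align}
There are at most $(12m^2|\N|)^j$ pairs $(A,Q)$ with $|Q|=j$. So with high probability these bounds hold for all pairs at once, whatever the Byzantine machines send.

\subsection{Proof of the final bound}

Now let $(A,Q)$ be the output of Algorithm 1. On $\mathcal Q(A)$, each logarithm in the objective lies within $C\Gamma$ of $\log u(y_i)$. Comparison with the uniform measure on $A$ therefore gives $|Q|\le2m$.

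Let $Q'$ be any probability measure on the ball of radius $R$ with at most $3m$ atoms, including all of $A$. Round its atoms to $\N$, and replace each weight $v$ by the multiplicity $\lceil(6m^2-3m)v\rceil$. The result lies in $\mathcal Q(A)$. Its density at each message is at least $e^{-2/m}f_{Q'}$. Hence
\begin{equation}\label{eq:opt}
\mathrm{Obj}(Q)\ge\mathrm{Obj}(Q')-2.
\end{equation}
Put $n_0=m-|I|$. By Lemma~\ref{lem:comm}, $n_0\le\alpha m+CU$.

First take $Q'=(1-\frac1m)F+\frac1m\mathrm{Unif}(A)$. Each message outside $I$ favors $Q$ over $Q'$ by at most $\log(m^4e^B)$. By \eqref{eq:e1} and \eqref{eq:opt},
\[
\lambda(|Q|-|A|-K)\le2x+C\Gamma(n_0+1).
\]
For large $C_4$ we have $2x\le\lambda|Q|/2$, and so $|Q|\le2(|A|+K)+C\Gamma(n_0+1)/\lambda$. Substituting the value of $\lambda$ gives
\[
x+\lambda K\le\Lambda:=C\Gamma\big(U+\sqrt{\alpha mKd}\big).
\]

Next take $Q'=(1-\tau)Q+\tau F$. This is a finite-step version of the optimality condition for mixture likelihoods \cite{lindsay}. No message loses more than $-\log(1-\tau)\le2\tau$. By \eqref{eq:e2} and \eqref{eq:opt},
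\[
|I|\tau\chi\le2\tau n_0+\lambda K+2x+2,\qquad\text{so}\qquad|I|\chi\le2\alpha m+C\Lambda/\tau.
\]
Lemma~\ref{lem:sum} and \eqref{eq:e3} now bound the excess loss on $I$.

On $I'$ we have $r(w,\theta_i)\le c_A(\theta_i)/16+\log(2m)$. By \eqref{eq:e4} and Lemma~\ref{lem:comm}, the total loss there is at most $C\Lambda$. The remaining honest machines lose at most $4R_0^2h_M\le C\Lambda$ in total. The regret is therefore at most
\[
C\psi(\beta)+C\Gamma^{11/2}\big(U+\sqrt{\alpha mKd}\big)/h.
\]
Finally, $\alpha mKd\le2\alpha hU$. For $\alpha\le1/2$ this follows from $m\le2h$, and for $\alpha>1/2$ from $K\le h/M$. Thus $\Gamma^{11/2}\sqrt{\alpha mKd}/h\le\alpha+\Gamma^{11}U/h$. \qed

\section{Proof of Theorem~\ref{thm:obl}}

Condition on the Byzantine messages and their positions. Because the adversary is oblivious, the honest parameters still arrive in uniformly random order, with independent noise. Call an honest machine $t$ \emph{covered} if $\theta_t^\circ\in\N_t$, and let $I$ be the set of covered machines.

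\subsection{Uncovered machines}

In this subsection we also condition on the order. Fix a cluster with center $\theta$. Let $S$ be its first $d$ machines, or all of them if there are fewer. For $t\in S$, let $Z_t$ be the variable of Lemma~\ref{lem:pilot} for $w_t$ and $y_t$.

Every update multiplies $w_t(\theta^\circ)$ by at least $1-1/m$. By \eqref{eq:round}, an update at $t\in S$ multiplies it by at least $e^{-1/m}/(mZ_t)$. This weight starts at $1/|\N|$ and never exceeds $1$. Hence $-\sum_{t\in S}\log Z_t\le Cd\Gamma$.

By Lemma~\ref{lem:pilot}, the product $\prod_{t\in S}Z_te^{r(w_t,\theta)}$ has mean at most $1$. So with high probability, for every cluster,
\[
\sum_{t\in S}r(w_t,\theta)\le Cd\Gamma,
\]
with $C$ independent of $C_2$. For $s\le t$ we have $r(\bar w_t,\theta)\le r(w_s,\theta)+\log m$. Replacing $\theta$ by $\theta^\circ$ changes $r$ by at most $1$. Consequently, all machines of a cluster after the first $d$ are covered, and
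\[
|H\setminus I|\le Kd,\qquad\sum_{t\in H\setminus I}r(\bar w_t,\theta_t)\le CKd\Gamma.
\]

Whether $t$ is covered is determined before $\xi_t$ is drawn. By Lemma~\ref{lem:pilot}, the product over $H\setminus I$ of $\exp\big(\nm{T_{\bar w_t}(y_t)-\theta_t}^2/32-2r(\bar w_t,\theta_t)\big)$ therefore has mean at most $1$. With high probability, the uncovered machines lose at most $CKd\Gamma$ in total.

\subsection{Covered machines}

Let $F_t$ be $G$ conditioned on $\{\theta:\theta^\circ\in\N_t\}$, whenever this set has positive mass. Define $g_t,g_t',\chi_t,\Xi_t$ as in Lemma~\ref{lem:one} for $(F_t,\bar w_t,Q_t)$.

Suppose for a moment that the honest parameters were i.i.d.\ from $G$. Given the past and the event $t\in I$, we would have $\theta_t\sim F_t$. By Lemma~\ref{lem:one}, both
\[
\prod_{t\in I}\frac{g_t}{g'_t}(y_t)\,e^{\tau\chi_t}\qquad\text{and}\qquad\prod_{t\in I}e^{\gamma(\Xi_t-\EE(\chi_t))}
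\]
would then have mean at most $1$. The true law is this i.i.d.\ law conditioned on the empirical measure being $G$. By Lemma~\ref{lem:types}, the true means are at most $(m+1)^K$. So with high probability
\begin{equation}\label{eq:online}
\tau\sum_{t\in I}\chi_t\le\sum_{t\in I}\log\frac{g_t'}{g_t}(y_t)+CK\Gamma,\qquad
\sum_{t\in I}\Xi_t\le\sum_{t\in I}\EE(\chi_t)+CK\Gamma^2.
\end{equation}

The rounding $G^\circ$ of $G$ belongs to $\mathcal G$, and $\log|\mathcal G|\le CKd\Gamma$. Every update multiplies $v_t(G^\circ)$ by at least $1-\tau$. An update at $t\in I$ multiplies it by at least $e^{-1/m}(g'_t/g_t)(y_t)$. Since this weight never exceeds $1$,
\[
\sum_{t\in I}\log\frac{g_t'}{g_t}(y_t)\le CKd\Gamma+2\tau(\alpha m+Kd).
\]
Thus $\sum_{t\in I}\chi_t\le2\alpha m+CKd\Gamma/\tau$. Lemma~\ref{lem:sum} and the second bound in \eqref{eq:online} complete the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}

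Let $\Delta=C'md$ with $C'$ large, and let $R\ge2m\Delta$. In our instances the parameters form groups, each within $\Delta/4$ of its own point of $\{0,\Delta e_1,\dots,m\Delta e_1\}$. We may project all outputs onto the ball of radius $2m\Delta$.

The first coordinate of an honest message identifies its group, except with probability $2e^{-\Delta^2/32}$. So in bounding $\mmse(G)$ from above, we may use a separate rule for each group at a cost of $Cm^2\Delta^2e^{-c\Delta^2}$. We call such terms \emph{negligible}. For large $C'$ they are below any prescribed constant multiple of $1/m$.

\subsection{The eavesdropping attack}

\begin{proposition}\label{prop:attack}
Let $1\le K'<K$ and $1\le q\le M$ be integers with $K'M\le h$ and $K'q(M-1)\le\alpha m$. Against an omniscient adversary, every protocol has regret at least $K'qd/(3h)$ on some instance with $K'$ clusters of size $M$ and at most one other cluster. If $M=1$, an oblivious adversary suffices.
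\end{proposition}

\begin{proof}
For each $k\in[K']$, independently build a group of machines as follows. Draw independent $v_0,\dots,v_q\sim N(0,I_d)$.
\begin{itemize}
\item For each pair $u<u'$, one machine holds $k\Delta e_1+v_u+v_{u'}$. It belongs to both $u$ and $u'$.
\item For each $u$, another $M-q$ machines hold independent draws from $N(k\Delta e_1+v_u,I_d)$. They belong to $u$.
\end{itemize}
In world $u\in\{0,\dots,q\}$, the honest machines of this group are the $M$ that belong to $u$, and their parameter is $k\Delta e_1+v_u$. The other $\binom q2+q(M-q)\le q(M-1)$ are Byzantine. Outside the groups, $h-K'M$ honest machines have parameter $0$, and all remaining machines are Byzantine and send $0$.

Given the parameters of world $u$, its honest messages are independent with the correct laws. Its Byzantine messages are a randomized function of those parameters and messages. So each world is a mixture of admissible instances, apart from the event that $\nm{v_u}>\Delta/4$ in some group, whose contribution is negligible. The oracle's error is negligible too.

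All worlds produce the same messages, and hence the same outputs. The machine shared by $u$ and $u'$ has losses in these two worlds that sum to at least $\nm{v_u-v_{u'}}^2/2$, which has mean $d$. Averaged over the $q+1$ worlds, each group therefore loses at least $\binom{q+1}2d/(q+1)=qd/2$. Divide by $h$ and subtract the negligible terms. For $M=1$ the groups contain no Byzantine machines.
\end{proof}

Take $K'=K-1$. The choice $q=M=1$ gives $\Robl\ge cKd/h$. The choice $q=M=\lfloor\min\{\sqrt{\alpha m/K},h/K\}\rfloor$ gives the bound on $\Romn$. If this integer is zero, then $\sqrt{\alpha Km}<K$ and the first choice suffices.

\subsection{Populations that are hard to tell apart}

For priors $G_1,\dots,G_J$ with average $\bar G$, call $\mmse(\bar G)-\frac1J\sum_j\mmse(G_j)$ their \emph{gap}.

\begin{lemma}\label{lem:codes}
There is a constant $p_0$ such that the following holds for $p\ge p_0$ and $2\le J\le e^{\sqrt p}$. There are $J$ priors on $\R^p$, each with at most $2^p$ atoms of norm at most $C\sqrt p$, whose gap is at least $c\sqrt p\log J$.
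\end{lemma}

\begin{proof}
We use the classical soft-covering and random-coding arguments on the two sides of channel capacity. Draw independent $x_{j,l}\sim N(0,I_p)$ for $j\in[J]$ and $l\in[2^p]$. Choose $(j,l)$ uniformly, and let $X=x_{j,l}$ and $Y_s=\sqrt sX+\xi$. Let $q_s$ be the density of $N(0,(1+s)I_p)$. The variable $\imath_s=\log(\varphi(\xi)/q_s(Y_s))$ has mean $\frac p2\log(1+s)$ and variance at most $2p$.

Put $s_\pm=3\pm a_0/\sqrt p$. For a large constant $a_0$ and $p\ge p_0$, Chebyshev's inequality gives
\[
\PP(\imath_{s_-}>p\log2-\sqrt p)\le10^{-3},\qquad\PP(\imath_{s_+}\le p\log2+2\sqrt p)\le10^{-3}.
\]

At $s_-$, the density of $Y_s$ given $j$ and the code, divided by $q_s$, is an average of $2^p$ i.i.d.\ likelihood ratios. Split each ratio at $2^pe^{-\sqrt p}$. Bound the large parts by their mean and the small parts by their variance. The expected total variation distance to $q_s$ is then at most $10^{-3}+e^{-\sqrt p/2}$.

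At $s_+$, decode to the unique word whose likelihood ratio exceeds $2^pe^{2\sqrt p}$. By Markov's inequality and a union bound, the expected error probability is at most $10^{-3}+Je^{-2\sqrt p}$.

We can therefore fix a code for which both quantities, averaged over $j$, are at most $0.01$, and all words have norm at most $C\sqrt p$. Couple $Y_{s_-}$ with a variable independent of $j$ from which it differs with probability at most $0.01$. The chain rule gives $I(j;Y_{s_-})\le0.06+0.01\log J$. Fano's inequality gives $I(j;Y_{s_+})\ge0.99\log J-0.06$.

So $I(j;Y_s)=I(X;Y_s)-I(X;Y_s\mid j)$ increases by at least $\frac12\log J$ on $[s_-,s_+]$. By Lemma~\ref{lem:immse}, at some $s$ in this interval, knowing $j$ lowers the optimal error for $X$ by at least $\sqrt p\log J/(2a_0)$. Let $G_j$ be uniform on $\{\sqrt s\,x_{j,l}\}_l$. Since $s\ge1$, the rescaling does not reduce the gap.
\end{proof}

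Let $p=\min\{d,\lfloor\log_2(K-1)\rfloor\}$. It remains to prove $\Robl\ge c\min\{p_*,\beta\sqrt{p_*}\}$, and we may assume $\alpha>0$.

\paragraph{Two populations.} Take $G_1,G_2$ from Lemma~\ref{lem:codes} if $p\ge p_0$. Otherwise take point masses at $\pm e_1$. In both cases the gap is at least $c\sqrt{p_*}$.

Fix $\alpha m$ \emph{active} machines. Each independently draws a uniform label $j_i\in\{1,2\}$ and a parameter $\theta_i\sim G_{j_i}$. All other machines have parameter $\Delta e_1$, and every machine sends $\theta_i+\xi_i$. Let $H_j$ consist of the inactive machines and those with label $j$. Given the labels and parameters, each $H_j$ is an admissible honest set facing an oblivious adversary.

Add the regret guarantees for $H_1$ and $H_2$, weighted by their sizes, and take expectations. Bound each oracle by the rule that uses $\mu_{G_j}$ on the active group. An active pair $(\theta_i,y_i)$ is independent of the other messages, so its expected loss is at least $\mmse(\bar G)$. Up to negligible terms, we obtain $2\Robl\ge\alpha\cdot\mathrm{gap}$. Thus $\Robl\ge c\alpha\sqrt{p_*}$. This proves the claim if $\alpha\le7/8$ or $p<p_0$.

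\paragraph{Many populations.} Otherwise, use Lemma~\ref{lem:codes} with $J=\lfloor\min\{m/(2h),e^{\sqrt p}\}\rfloor$. Then $\log J\ge c\min\{\beta,\sqrt p\}$. Make all machines active, with labels uniform on $[J]$, and let $H_j=\{i:j_i=j\}$. We may project the outputs onto a ball of radius $C\sqrt p$ that contains all atoms.

Since $\E|H_j|\ge2h$, the set $H_j$ is admissible except with probability $e^{-h/4}$. In the exceptional case its total loss is at most $Chp$. Summing over $j$ as before gives
\[
\Robl\ge c\sqrt p\log J-Cpe^{-h/4}.
\]
Because $h\ge K>2^p$, the last term is absorbed for large $p_0$. \qed

\section{Technical lemmas}\label{sec:tech}

\begin{lemma}[{\cite[Theorem 2]{six}, sharpening \cite{jmw}}]\label{lem:vote}
Let finitely many voters each rank a finite set of candidates, and let $k\ge1$. There is a committee of at most $k$ candidates such that, for each candidate outside it, less than a $10/k$ fraction of the voters prefer that candidate to every member.
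\end{lemma}

\begin{lemma}[Markov's polynomial inequality]\label{lem:markov}
A real polynomial $P$ of degree at most $L$ satisfies $|P'(0)|\le(2L^2/t)\max_{[0,t]}|P|$ for every $t>0$.
\end{lemma}

\begin{lemma}[Method of types]\label{lem:types}
Let $G$ be an empirical measure of $N$ points with at most $K$ atoms. Then $N$ independent draws from $G$ have empirical measure $G$ with probability at least $(N+1)^{-K}$.
\end{lemma}

\begin{lemma}[\cite{gsv}]\label{lem:immse}
Let $X$ be a square-integrable random vector and $Y_s=\sqrt sX+\xi$, with $\xi$ an independent standard normal vector. Then $\frac{d}{ds}I(X;Y_s)=\frac12\E\nm{X-\E[X\mid Y_s]}^2$.
\end{lemma}

\end{document}
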